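# Exploring Gaussian Processes in Advance: The Sequential Advantage Is the Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Before a Gaussian process (GP) can guide the monitoring of a spatial phenomenon, its kernel has to be learned from measurements. These can be placed sequentially, or at locations fixed a priori. We ask how many a priori measurements it takes to learn as much about the kernel as $k$ sequential ones, and how the answer depends on the quality of the sensor. Let $S$ be the ratio of the variance of a measurement to the variance of its noise. For any fixed number of candidate kernels on $n$ locations, we show that one set of $O(Sk\log^2 n)$ locations can simulate every sequential policy with budget $k$. No stationarity, decay of correlations or bound on the condition number is needed. Conversely, for all $4\le S\le k$ we construct two kernels, with $\log n$ polylogarithmic in $k$, which a policy tells apart from $2k$ measurements, while every a priori design needs $Sk/\mathrm{polylog}(k)$. In this range, the worst-case advantage of sequential exploration therefore equals the signal-to-noise ratio, up to logarithmic factors.

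**Keywords:** Gaussian Processes, Sequential design, Kernel identification, Measurement noise

## 1 Introduction

Consider a sensor that is deployed to map a quantity such as the acidity of a river. A Gaussian process (GP) model says where to measure, but only once its kernel is known. Krause and Guestrin (2007) therefore propose to begin with an *exploration* phase, whose purpose is to lower the entropy $H(\Theta)$ of the kernel parameters. Their exploration strategies are sequential. Afterwards they switch to an a priori design, which is easier to carry out in the field.

Could the exploration phase be planned in advance as well, and at what price? In their analysis, the ratio of process variance to noise variance has a minor role: it determines how far apart the sample pairs of a correlation test must lie (their Corollary 7). We show that this ratio also determines the worst-case price.

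When experiments are independent given the hypothesis, adaptivity does not improve the error exponents for testing two hypotheses (Hayashi, 2009). A GP is different, since all measurements come from one realization, and the values seen so far determine where two kernels make different predictions. Chen et al. (2012) use this effect in a sequential likelihood ratio test. Castro et al. (2014) study adaptive detection of an unknown correlated subset from repeated realizations. Closest to our work, Aaronson and Ambainis (2015) prove that $\Omega(1/(\rho\log(n/\rho)))$ sequential observations are needed to tell white noise from $n$ standard Gaussians with correlations at most $\rho$. They also give an example, with superpolynomially many variables, in which adaptivity helps. Their bound relies on near-independence, whereas a spatial process on a fine grid is strongly correlated.

Our results are the following:

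- An a priori design of size $O(Sk\log^2 n)$ that replaces every exploration policy with budget $k$, for arbitrary kernels with signal-to-noise ratio $S$;
- A matching lower bound, up to logarithmic factors, for all $4\le S\le k$;
- For nearly noiseless sensors, a separation of $2k$ from $\Omega(k^2/\log k)$ observations with only polynomially many locations.

## 2 Gaussian Processes with Measurement Noise

Let $\mathcal V$ be a set of $n\ge2$ locations, and let the parameter $\Theta$ take $m\ge 2$ values. Given $\Theta=\theta$, the vector $\mathcal X_{\mathcal V}$ of all possible measurements has law $P_\theta=\mathcal N(0,\Sigma_\theta)$. It is drawn once. Repeated measurements at one site are modeled by copies of that location.

Each measurement contains independent noise, whose variance we normalize to one. The family has *signal-to-noise ratio at most $S$* if
$$\Sigma_\theta\succeq I\quad\text{and}\quad(\Sigma_\theta)_{jj}\le S\qquad\text{for all }\theta\text{ and }j.\tag{2.1}$$
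Refining the grid of locations leaves $S$ unchanged, although the condition number of $\Sigma_\theta$ can grow like $Sn$.

Condition (2.1) is preserved by conditioning on a set of measurements. Indeed, the conditional covariance of the other locations is the inverse of a principal submatrix of $\Sigma_\theta^{-1}\preceq I$, and variances only decrease.

Logarithms are natural, $e_j$ is a coordinate vector, and $c,C$ are positive absolute constants that may change between statements.

## 3 Exploration policies

**Policies.** A policy $\pi$ chooses each location as a function of the values observed before. We write $|\pi|\le k$ if it makes at most $k$ observations, and $\mathcal X_\pi$ for its transcript of locations and values. Randomized policies are covered by conditioning on their random seed.

**Replacing a policy by a set.** Our comparison follows Le Cam (1964). We say that a set $\mathcal B\subseteq\mathcal V$ *$\varepsilon$-replaces $k$ sequential observations* if the following holds. Take any policy with $|\pi|\le k$, which may even be shown $\mathcal X_{\mathcal B}$ before it starts. Then a randomized procedure that sees only $\mathcal X_{\mathcal B}$ can produce a transcript $\tilde{\mathcal X}_\pi$ such that, under every $\theta$, the laws of $(\mathcal X_{\mathcal B},\tilde{\mathcal X}_\pi)$ and $(\mathcal X_{\mathcal B},\mathcal X_\pi)$ are within $\varepsilon$ in total variation.

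Any test about $\Theta$ based on $\pi$ can then be run from $\mathcal X_{\mathcal B}$, with error probabilities at most $\varepsilon$ larger.

## 4 Bounds on the advantage of sequential exploration

Our first result says that one set replaces all policies.

**Theorem 1.** *Assume (2.1). For all $k\ge1$ and $0<\varepsilon\le1/2$, some set $\mathcal B$ with*
$$|\mathcal B|\le 560\,m^3\varepsilon^{-2}\,Sk\log^2 n$$
*$\varepsilon$-replaces $k$ sequential observations.*

All proofs are collected in the Appendix. With $H_2$ denoting binary entropy, we obtain the following guarantee for the parameter entropy.

**Corollary 2.** *For this set $\mathcal B$, every prior on $\Theta$ and every policy with $|\pi|\le k$,*
$$H(\Theta\mid\mathcal X_{\mathcal B})\le H(\Theta\mid\mathcal X_{\mathcal B},\mathcal X_\pi)+\varepsilon\log m+H_2(\varepsilon).$$

This covers the three exploration strategies of Krause and Guestrin (2007), as well as the optimal nonmyopic policy.

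We build $\mathcal B$ by adding batches of at most $4Sk$ locations until no batch helps much in separating any two kernels. The main step is to show that no policy helps at that point either.

**Theorem 3.** *Let $P,Q$ be centered nondegenerate Gaussian laws on $\mathbb R^{\mathcal V}$ with the same marginal on $\mathcal B$. Suppose that the conditional covariance of $\mathcal X_{\mathcal V\setminus\mathcal B}$ given $\mathcal X_{\mathcal B}$ under $Q$ satisfies (2.1). Put*
$$J(\mathcal A)=KL(P_{\mathcal A}\|Q_{\mathcal A})+KL(Q_{\mathcal A}\|P_{\mathcal A}),\qquad J^*=\max_{|\mathcal C|\le4Sk}J(\mathcal B\cup\mathcal C).$$
*For any policy with $|\pi|\le k$ that is shown $\mathcal X_{\mathcal B}$, the laws $P_\pi,Q_\pi$ of $(\mathcal X_{\mathcal B},\mathcal X_\pi)$ satisfy*
$$KL(P_\pi\|Q_\pi)\le35\,J^*\log^2n.$$

A policy gains by sampling where the two models disagree. We express the disagreement through a martingale, and split it into a smooth part and a pointwise residual. Searching for large residuals gains one factor of $\log n$. The split must be made before the future locations are known, which costs a second one. For this we maintain a fractional design by multiplicative updates, as in online covering (Alon et al., 2003). The factor $S$ arises when the fractional design is rounded to a set, using Maurey's sampling argument (Pisier, 1981).

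## 5 A Cancellation Approach towards Lower Bounds

The factor $S$ might look like an artifact of rounding, but it is necessary.

**Theorem 4.** *For all sufficiently large $k$ and all $4\le S\le k$, there are two GPs satisfying (2.1), on $n\le\exp(C\log^4k)$ locations, such that:*

1. *A policy with $2k$ observations, made in two batches, identifies $\theta$ with error probability at most $0.01$ under either model.*
2. *Under the uniform prior, $H(\Theta\mid\mathcal X_{\mathcal B})\ge H(\Theta)-0.01$ for every set with $|\mathcal B|\le c\,Sk/\log^9k$.*

In particular, no set of that size $\frac14$-replaces $2k$ sequential observations. If $S$ is unrestricted, far fewer locations suffice.

**Theorem 5.** *For all sufficiently large $k$, there are two nondegenerate GPs on $O(k^{15})$ locations for which part 1 of Theorem 4 holds, and part 2 holds for all $|\mathcal B|\le ck^2/\log k$.*

### 5.1 Anchors and probes

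Fix an integer $v\ge 2k^2$, and let $N=\lceil1000v^2/k\rceil$. For each $j\le N$, draw $a_j,b_j,a_j',b_j'$ uniformly from $\{1,\dots,v\}$ and $w_j\sim\mathcal N(0,I_k)$, all independently. Put
$$g_j=e_{a_j}-e_{b_j}+e_{a_j'}-e_{b_j'}\in\mathbb R^v.$$
These choices define the kernels, and are known to the designer. There are $k$ *anchor* locations and $N$ *probe* locations, with values
$$\mathcal X^{\rm anc}_i=Y_i+\xi'_i,\qquad \mathcal X_j=\beta\langle g_j,Z\rangle+\theta\,\frac{100}{k}\langle w_j,Y\rangle+\xi_j.\tag{5.1}$$
Here $\theta=\pm1$, $\beta>0$, and $Y,Z,\xi,\xi'$ are independent standard Gaussian vectors. The parameter only affects a weak signal, which is masked by the nuisance term $\beta\langle g_j,Z\rangle$.

### 5.2 Sequential cancellation

The policy reads the anchors, and uses them to predict the sign of each $\langle w_j,Y\rangle$. It then looks for $k$ probes whose nuisance terms cancel when added with these signs, so that the signals accumulate. The required sets are signed versions of the even covers of Feige et al. (2006).

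**Proposition 6.** *Among $N_0\ge200v^2/k$ independent vectors distributed as $g_j$, some $k$ sum to zero with probability at least $1-2/k$.*

### 5.3 A priori cancellation

An a priori design does not know the signs. It would need order $k$ independent cancelling combinations to cover the possible directions of $Y$. The next result shows that these combinations cannot share their probes efficiently. Let $G_{\mathcal B}$ be the matrix with columns $g_j$, $j\in\mathcal B$.

**Proposition 7.** *For large $k$, with probability at least $0.9$, the following hold for all sets $\mathcal B$ of at most $k^2$ probes.*

*(a) If $\log v\ge20000\log^4k$, then for each $\lambda\ge0$ the matrix $G_{\mathcal B}^TG_{\mathcal B}$ has at most $C|\mathcal B|(\lambda+1/k)\log^2v$ eigenvalues in $[0,\lambda]$.*

*(b) If $v\ge(4k^2)^4$, then $\dim\ker G_{\mathcal B}\le C|\mathcal B|/k$.*

Taking $\lambda\approx1/S$, each combination that lowers the nuisance to the noise level costs about $S$ probes, up to logarithms. The proof partitions a spectral embedding by direction, an idea from higher-order Cheeger inequalities (Lee et al., 2014), using random hyperplanes (Goemans & Williamson, 1995).

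## 6 Conclusions

For a fixed number of kernels and budgets $k\ge S$, planning the exploration phase in advance costs a factor $S$ in the worst case, up to logarithms. With a noisy sensor, a sequential policy saves at most a polylogarithmic factor, however strong the correlations. With a precise sensor, it can save much more by choosing measurements whose nuisance terms cancel.

We have not optimized the logarithms, the constants or the dependence on $m$. Our bounds count measurements only: both the design of Theorem 1 and the policy of Theorem 4 use exhaustive search. The kernels in (5.1) are nonstationary, and we do not know whether the full factor $S$ is needed for isotropic kernels.

## A Proofs

*Proof of Theorem 3.* Let $\mathcal U=\mathcal V\setminus\mathcal B$, which we may assume nonempty. Extra observations cannot decrease the divergence. After replacing $k$ by $\min(k,|\mathcal U|)$, we may thus assume that $\pi$ observes exactly $k$ distinct locations $\mathcal A=\{j_1,\dots,j_k\}\subseteq\mathcal U$. If $J^*=0$, all pair marginals agree and $P=Q$. So assume $J^*>0$.

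**Step 1: a martingale.** Let $\Sigma$ and $\Sigma'=K+I$, with $K\succeq0$, be the conditional covariances of $\mathcal X_{\mathcal U}$ given $\mathcal X_{\mathcal B}$ under $P$ and $Q$. Put $\Delta=\Sigma'-\Sigma$ and
$$Y=\mathcal X_{\mathcal U}-\mathbb E_P[\mathcal X_{\mathcal U}\mid\mathcal X_{\mathcal B}],\qquad\delta=\mathbb E_Q[\mathcal X_{\mathcal U}\mid\mathcal X_{\mathcal B}]-\mathbb E_P[\mathcal X_{\mathcal U}\mid\mathcal X_{\mathcal B}].$$
Whitening $\mathcal X_{\mathcal B}$ gives $\delta=\sum_{s=1-|\mathcal B|}^0z_s\phi_s$, with independent standard normals $z_s$ and deterministic vectors $\phi_s$.

Let $(c_t)$ and $(d_t)$ be the Gram–Schmidt orthonormalizations of $e_{j_1},\dots,e_{j_k}$ in the inner products given by $\Sigma$ and $\Sigma'$. For $t\ge1$ put $z_t=c_t^TY$ and $\phi_t=\Delta c_t$. The vectors $c_t,d_t,\phi_t$ take finitely many values, and are determined by the history $\mathcal F_{t-1}$ before observation $t$. Under $P$, given $\mathcal F_{t-1}$, the variable $z_t$ is standard normal and $Y$ has mean $\sum_{1\le s<t}z_s\Sigma c_s$.

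Given $\mathcal F_{t-1}$, observation $t$ is equivalent to $d_t^T(\delta-Y)$. This has law $\mathcal N(0,1)$ under $Q$ and $\mathcal N(h_t,\kappa_t)$ under $P$, where $\kappa_t$ depends only on $j_1,\dots,j_t$. Since $d_t^T\Sigma'c_s=0$ for $1\le s<t$,
$$h_t=d_t^T\sum_{s<t}z_s\phi_s=\mathbb E_P[d_t^T\Phi\mid\mathcal F_{t-1}],\qquad\Phi=\sum_{s\le k}z_s\phi_s.$$
The chain rule gives
$$KL(P_\pi\|Q_\pi)=\tfrac12\mathbb E_P\sum_t(\kappa_t-1-\log\kappa_t+h_t^2).$$
The same formula for a fixed sequence of locations shows that $\frac12\sum_t(\kappa_t-1-\log\kappa_t)\le J^*$ on every run. By Jensen's inequality,
$$KL(P_\pi\|Q_\pi)\le J^*+\tfrac12\,\mathbb E_P\sum_t(d_t^T\Phi)^2.\tag{A.1}$$

**Step 2: fractional designs.** Fix a run of the policy. For a fixed set $\mathcal C$ with $\mathcal A\subseteq\mathcal C\subseteq\mathcal U$, and with all vectors and matrices restricted to $\mathcal C$ before inversion,
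$$2J(\mathcal B\cup\mathcal C)=\mathbb E\,\delta^T(\Sigma^{-1}+\Sigma'^{-1})\delta+\operatorname{tr}(\Sigma'^{-1}\Delta\Sigma^{-1}\Delta).$$
The $c_t$ are $\Sigma$-orthonormal and supported in $\mathcal C$, so $\sum_tc_tc_t^T\preceq\Sigma_{\mathcal{CC}}^{-1}$. Also $\mathbb E\delta\delta^T=\sum_{s\le0}\phi_s\phi_s^T$. Hence
$$\sum_s\phi_{s,\mathcal C}^T(\Sigma'_{\mathcal{CC}})^{-1}\phi_{s,\mathcal C}\le2J(\mathcal B\cup\mathcal C).\tag{A.2}$$

For $\mu\in(0,1]^{\mathcal U}$, let $D_\mu=\operatorname{diag}(\mu)$ and $F_\mu(\phi)=\phi^T(K+D_\mu^{-1})^{-1}\phi$. This is nondecreasing in $\mu$. We claim that on every run and for every $\mu$,
$$\sum_sF_\mu(\phi_s)\le4J^*\max\Big(1,\frac{\|\mu\|_1}{2k}\Big).\tag{A.3}$$
Since $F_\mu\le\gamma F_{\mu/\gamma}$ for $\gamma\ge1$, we may assume $\|\mu\|_1\le2k$.

Draw $M=\lceil2Sk\rceil$ independent locations $i_1,\dots,i_M$ from $\mu/\|\mu\|_1$, and add them to $\mathcal A$ to form $\mathcal C$. Then $|\mathcal C|\le4Sk$. Given $\phi$, put
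$$\bar x=(K+D_\mu^{-1})^{-1}\phi,\qquad x=\frac{\|\mu\|_1}{M}\sum_{l=1}^M\frac{\bar x_{i_l}}{\mu_{i_l}}e_{i_l}.$$
The vector $x$ is supported in $\mathcal C$ and has mean $\bar x$. Moreover,
$$\mathbb E\,x^T\Sigma'x\le\bar x^T(K+I)\bar x+\frac{S\|\mu\|_1}{M}\bar x^TD_\mu^{-1}\bar x\le2F_\mu(\phi).$$
Now $\phi_{\mathcal C}^T(\Sigma'_{\mathcal{CC}})^{-1}\phi_{\mathcal C}\ge x^T\phi-\frac14x^T\Sigma'x$, and the right side has mean at least $F_\mu(\phi)/2$. Averaging (A.2) over $\mathcal C$ proves (A.3).

**Step 3: an online decomposition.** With $\bar x$ as above, put $f(\mu,\phi)=K^{1/2}\bar x$ and $r(\mu,\phi)=D_\mu^{-1}\bar x$. Then
$$\phi=K^{1/2}f+r,\qquad F_\mu(\phi)=\|f\|^2+\sum_j\mu_jr_j^2.$$
Let $\tau=4J^*/k$, and start with all weights equal to $1/n$. For $s=1-|\mathcal B|,\dots,k$, choose $\mu_s$ satisfying
$$\mu_{s,j}=\min\big\{1,\ \mu_{s-1,j}\exp\big(r_j(\mu_s,\phi_s)^2/\tau\big)\big\}\qquad\text{for all }j.$$
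A solution exists by Brouwer's theorem on the box $\prod_j[\mu_{s-1,j},1]$. Fix one for each possible pair $(\mu_{s-1},\phi_s)$. Then $f_s=f(\mu_s,\phi_s)$ and $r_s=r(\mu_s,\phi_s)$ are determined before $z_s$ is drawn. We have
$$\mu_{s,j}-\mu_{s-1,j}\le\mu_{s,j}\log(\mu_{s,j}/\mu_{s-1,j})\le\mu_{s,j}r_{s,j}^2/\tau.$$
Summing, and using $\mu_s\le\mu_k$ and (A.3), gives $\|\mu_k\|_1\le1+\max(k,\|\mu_k\|_1/2)$. Thus $\|\mu_k\|_1\le2k$, and $\sum_sF_{\mu_s}(\phi_s)\le4J^*$.

Write $r_s=r_s'+r_s''$, where $r'_s$ keeps the coordinates with $\mu_{s,j}=1$. On the other coordinates, $r_{s,j}^2=\tau\log(\mu_{s,j}/\mu_{s-1,j})$. So on every run,
$$\sum_s(\|f_s\|^2+\|r_s'\|^2)\le4J^*,\qquad\sum_s(r''_{s,j})^2\le\nu:=\tau\log n\quad\text{for all }j.\tag{A.4}$$

**Step 4: conclusion.** Let $\bar f$, $R'$ and $R''$ be the sums of $z_sf_s$, $z_sr_s'$ and $z_sr''_s$. Then $\Phi=K^{1/2}\bar f+R'+R''$. The vectors $(K^{1/2}d_t,d_t)$ are orthonormal, and each $d_t$ is supported in $\mathcal A$. Bessel's inequality gives
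$$\sum_t(d_t^T\Phi)^2\le\|\bar f\|^2+\sum_{j\in\mathcal A}(R_j'+R_j'')^2\le\|\bar f\|^2+2\|R'\|^2+2k\max_j(R_j'')^2.$$
By (A.4) and orthogonality of martingale increments, the first two terms on the right have total mean at most $8J^*$.

Also by (A.4), $\mathbb Ee^{\lambda R_j''}\le e^{\lambda^2\nu/2}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,1/(2\nu))$ gives $\mathbb Ee^{(R_j'')^2/(4\nu)}\le\sqrt2$. Jensen's inequality then yields
$$\mathbb E\max_j(R_j'')^2\le4\nu\log(\sqrt2n)\le6\tau\log^2n.$$
So (A.1) is at most $(5+24\log^2n)J^*\le35J^*\log^2n$. □

*Proof of Theorem 1.* Let $p_{\theta,\mathcal A}$ be the density of $\mathcal X_{\mathcal A}$ under $\theta$. The affinity $\rho_{\theta\theta'}(\mathcal A)=\int\sqrt{p_{\theta,\mathcal A}\,p_{\theta',\mathcal A}}$ lies in $(0,1]$ and is nonincreasing in $\mathcal A$. Put $\Gamma=35\log^2n$ and $\eta=\varepsilon^2/(8\Gamma m)$.

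Start with $\mathcal B=\emptyset$. While some set of at most $4Sk$ locations lowers some $\rho_{\theta\theta'}(\mathcal B)$ by more than $\eta$, add it to $\mathcal B$. There are at most $\binom m2/\eta$ rounds, which gives the stated size.

Fix $\pi$ and $\theta\ne\theta'$, and write $\rho=\rho_{\theta\theta'}(\mathcal B)$. Let $T_{\theta\theta'}(x)$ be the total variation distance between the two conditional laws of $\mathcal X_\pi$ given $\mathcal X_{\mathcal B}=x$. We claim that
$$\int\sqrt{p_{\theta,\mathcal B}\,p_{\theta',\mathcal B}}\;T_{\theta\theta'}^2\le8\Gamma\eta.\tag{A.5}$$
This is clear if $\rho\le8\eta$. Otherwise, define $P$ and $Q$ by drawing $\mathcal X_{\mathcal B}$ from the centered Gaussian density $\sqrt{p_{\theta,\mathcal B}\,p_{\theta',\mathcal B}}/\rho$, and the remaining coordinates from their conditional laws under $\theta$ and $\theta'$. These laws satisfy the assumptions of Theorem 3.

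For $|\mathcal C|\le4Sk$, their affinity on $\mathcal B\cup\mathcal C$ is $\tilde\rho=\rho_{\theta\theta'}(\mathcal B\cup\mathcal C)/\rho\ge1-\eta/\rho$. If $\lambda_i$ are the generalized eigenvalues of their covariances on this set, then
$$\tilde\rho^{-4}=\prod_i\Big(1+\frac{\lambda_i+\lambda_i^{-1}-2}4\Big)\ge1+\frac{J(\mathcal B\cup\mathcal C)}2.$$
As $\tilde\rho^4\ge1-4\eta/\rho\ge1/2$, we get $J^*\le16\eta/\rho$. Theorem 3 and Pinsker's inequality give $\mathbb E_PT_{\theta\theta'}^2\le8\Gamma\eta/\rho$, which is (A.5).

To simulate $\pi$, compute the maximum likelihood estimate $\hat\theta$ from $\mathcal X_{\mathcal B}$. Draw the other coordinates from $P_{\hat\theta}(\cdot\mid\mathcal X_{\mathcal B})$, and run $\pi$ on the result. Under $\theta$, the total variation error is $\mathbb E_\theta T_{\theta\hat\theta}(\mathcal X_{\mathcal B})$, where $T_{\theta\theta}=0$. On the event $\hat\theta=\theta'$ we have $p_{\theta,\mathcal B}\le\sqrt{p_{\theta,\mathcal B}\,p_{\theta',\mathcal B}}$. By Jensen's inequality and (A.5), the squared error is at most $8\Gamma\eta m=\varepsilon^2$. □

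*Proof of Corollary 2.* Given $\Theta$, couple $T=(\mathcal X_{\mathcal B},\mathcal X_\pi)$ with its simulation $\tilde T$ so that $E=\mathbf 1[T\ne\tilde T]$ has mean at most $\varepsilon$. Then
$$H(\Theta\mid\mathcal X_{\mathcal B})=H(\Theta\mid\tilde T)\le H_2(\varepsilon)+H(\Theta\mid\tilde T,E).$$
The event $E=1$ contributes at most $\varepsilon\log m$ to the last term. The event $E=0$ contributes at most $H(\Theta\mid T,E)\le H(\Theta\mid T)$. □

From now on we call the variables $a_j,b_j,a_j',b_j'$ the four *slots* of probe $j$.

*Proof of Proposition 6.* Let $X$ count the triples $(A,\alpha,\alpha')$, where $A$ is a set of $k$ indices and $\alpha,\alpha'$ are permutations of $A$, such that $a_j=b_{\alpha(j)}$ and $a'_j=b'_{\alpha'(j)}$ for all $j\in A$. Each triple qualifies with probability $v^{-2k}$, and then $\sum_{j\in A}g_j=0$.

Two pairs $(A,\alpha)$ and $(\tilde A,\tilde\alpha)$ define two matchings of unprimed slots. Their union consists of paths and $\gamma$ cycles, where a double edge counts as a cycle. All $2k$ equalities hold with probability $v^{-2k+\gamma}$. The primed slots behave in the same way, independently. For uniformly random sets and permutations, therefore,
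$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\sum_{i=0}^k\Pr(|A\cap\tilde A|=i)\,(\mathbb E_iv^\gamma)^2,$$
where $\mathbb E_i$ conditions on the overlap being $i$. The term $i=0$ is at most one.

For $i\ge1$, let $I$ be the set of $j\in A\cap\tilde A$ with $\alpha(j)\in A\cap\tilde A$. A slot $a_j$ can lie on a cycle only if $j\in I$. Given $\alpha$, reveal $\tilde\alpha(j)$ for $j\in I$ one at a time. At each step, at most one of the remaining values closes a cycle. Using $k(k-1)\cdots(k-l+1)\ge(k/e)^l$, we get
$$\mathbb E_i[v^\gamma\mid\alpha]\le\prod_{l=0}^{|I|-1}\Big(1+\frac v{k-l}\Big)\le(2ev/k)^{|I|}.$$
A given $l$-subset of the overlap lies in $I$ with probability at most $(i/k)^l$. Since $v\ge2k^2$,
$$\mathbb E_iv^\gamma\le(1+2evi/k^2)^i\le(6vi/k^2)^i.$$
Also $\Pr(|A\cap\tilde A|=i)\le\binom ki(k/N_0)^i\le(ek^2/(iN_0))^i$. So term $i$ is at most
$$\Big(\frac{36ev^2i}{N_0k^2}\Big)^i\le\Big(\frac i{2k}\Big)^i\le\frac{i\,2^{-i}}k.$$
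These terms sum to at most $2/k$, and Chebyshev's inequality gives $\Pr(X=0)\le2/k$. □

Let $k_0=\lfloor10^{-9}k\rfloor$. For a set $T$ of probes, let $u(T)$ be the number of distinct values in its $4|T|$ slots. For a partition of $T$ into parts $T_i$, put $\chi=\sum_iu(T_i)-u(T)$.

**Lemma 8.** *With probability at least $0.9$, every nonempty set $T$ of probes, and every partition of it into parts of size at most $k_0$, satisfy*
$$|T|\le(u(T)-2|T|)\log v+\chi\log(4|T|).\tag{A.6}$$

*Proof.* Fix $T$ and an ordered partition with part sizes $t_i\le k_0$, and let $s=|T|$. Reveal the slots part by part. Each slot is of one of three types:

- It repeats a value from its own part $T_i$. This has conditional probability at most $4t_i/v$, and happens $4t_i-u(T_i)$ times in that part.
- It is new to its part, but repeats a value from an earlier part. This has conditional probability at most $4s/v$, and happens $\chi$ times.
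- It takes a new value.

There are at most $3^{4s}$ patterns of types. Hence
$$\Xi=\Big(\frac v{4s}\Big)^\chi\prod_i\Big(\frac v{4t_i}\Big)^{4t_i-u(T_i)}$$
has mean at most $81^s$. Define the weight
$$\omega=e^s\,\Xi\prod_i(4t_i/v)^{2t_i}=e^s\,v^{2s-u(T)}(4s)^{-\chi}\prod_i(4t_i)^{u(T_i)-2t_i}.$$
There are at most $2^s$ sequences of sizes with sum $s$, and for each at most $\prod_i(eN/t_i)^{t_i}$ choices of parts. So the expected sum of all weights is at most
$$\sum_{s\ge1}\big(2\cdot81\cdot16\,e^2Nk_0/v^2\big)^s\le\sum_{s\ge1}0.02^s<0.1.$$
With probability at least $0.9$, all weights are therefore below one.

For a single part, this reads $e^s(v/4s)^{2s-u(T)}<1$, which forces $u(T)>2s$. In a general partition, every factor $(4t_i)^{u(T_i)-2t_i}$ is thus at least one. Dropping these factors and taking logarithms gives (A.6). □

*Proof of Proposition 7.* Assume the event of Lemma 8, and let $b=|\mathcal B|\le k^2$. For a subspace $E\subseteq\mathbb R^{\mathcal B}$, let $x_j$ be the projection of $e_j$ onto $E$. Attach to each slot of probe $j$ the vector $\pm x_j$, with the sign the slot has in $g_j$. Let $z_a$ be the sum of the vectors attached to slots with value $a$. Then $z_a$ is row $a$ of $G_{\mathcal B}\Pi_E$, where $\Pi_E$ is the projection onto $E$.

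**Part (b).** Take $E=\ker G_{\mathcal B}$, and suppose $E\ne0$. Partition $T=\{j:x_j\ne0\}$ into classes of parallel vectors. Since all $z_a$ vanish, each value occurring in $T$ occupies $D\ge2$ of its slots. If $D=2$, both slots belong to one class, and the value contributes zero to the right side of (A.6). If $D\ge3$, it contributes at most
$$(1-D/2)\log v+(D-1)\log(4k^2)\le0.$$
So (A.6) fails, and some class must have more than $k_0$ members. Deleting that class from $\mathcal B$ lowers the dimension of the kernel by exactly one. Induction gives $\dim\ker G_{\mathcal B}\le b/k_0$.

**Part (a).** Let $L=\log v$, and let $E$ be spanned by the eigenvectors with eigenvalue at most $\lambda$. Call $j$ *live* if $\|x_j\|>1/k$. All angles below are between lines, and lie in $[0,\pi/2]$.

*Removing crowded directions.* While some nonzero $y\in E$ is within angle $\pi/4$ of more than $k_0$ live vectors $x_j$, replace $E$ by $E\cap y^\perp$. This at least halves $\|x_j\|^2$ for those $j$, and increases no norm. A probe can be halved while live at most $4\log k$ times. So we lose at most $4b\log k/k_0$ dimensions.

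Let $r$ be the final dimension, and put $\Lambda=\sum_j\|x_j\|$. Since at most $4b$ values occur,
$$r=\sum_j\|x_j\|^2\le\Lambda,\qquad\sum_a\|z_a\|\le\sqrt{4b}\,\|G_{\mathcal B}\Pi_E\|_F\le2\sqrt{b\lambda r}.\tag{A.7}$$

*Partitioning.* Take $p=\lceil20\log k\rceil$ independent uniformly random hyperplanes through the origin. Group the live probes by the sign pattern of $x_j$, identifying opposite patterns. A pair at angle $\alpha$ is separated with probability at most $p\alpha/\pi$. If $\alpha>\pi/4$, it stays together with probability at most $2(3/4)^p$.

With probability at least $1-k^4(3/4)^p\ge1/2$, all pairs at angle above $\pi/4$ are separated. Condition on this event. Every part then has at most $k_0$ members, and a pair at angle $\alpha$ is separated with probability at most $2p\alpha/\pi\le p\sin\alpha$.

*Integrating.* Apply (A.6) to each nonempty set $T_\zeta=\{j:\|x_j\|>\zeta\}$ with the induced partition. Integrate over $\zeta\in[1/k,1]$, and average over the partition. The left side is at least $\Lambda-b/k$.

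For the right side, consider a value $a$ whose slots carry $y_1,\dots,y_D$, with $y_1$ longest. Let $\alpha_i$ be the angle between $y_i$ and $y_1$, or zero if either vanishes. The contribution of $a$ to $\int(u(T_\zeta)-2|T_\zeta|)\,d\zeta$ is at most
$$\frac12\Big(\|y_1\|-\sum_{i\ge2}\|y_i\|+\frac Dk\Big)\le\frac12\|z_a\|-\frac14\sum_{i\ge2}\|y_i\|\sin^2\alpha_i+\frac D{2k}.$$
Here we used $\|z_a\|\ge\|y_1\|-\sum_{i\ge2}\|y_i\|\cos\alpha_i$ and $\cos\alpha\le1-\frac12\sin^2\alpha$.

The contribution of $a$ to $\chi$ is at most the number of its slots in $T_\zeta$ that are separated from the first. Its expected integral is at most $p\sum_{i\ge2}\|y_i\|\sin\alpha_i$.

Put $q=p\log(4k^2)$. For large $k$ we have $q\le50\log^2k$, so
$$q\sin\alpha-\tfrac L4\sin^2\alpha\le q^2/L\le1/8.$$
There are $4b$ slots, and their vectors have total length $4\Lambda$. Summing over all values gives
$$\Lambda-\frac bk\le\frac L2\sum_a\|z_a\|+\frac{2Lb}k+\frac\Lambda2.$$
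By (A.7), $r\le2L\sqrt{b\lambda r}+6Lb/k$, and hence $r\le4L^2\lambda b+12Lb/k$. Adding back the removed dimensions proves (a). □

*Proof of Theorems 4 and 5.* We show that a random instance of (5.1) works with positive probability.

**The policy.** Observe the anchors, and let $\hat Y$ be half the observed vector. Then $\hat Y$ and $Y-\hat Y$ are independent, each with law $\mathcal N(0,I_k/2)$. Put $\gamma_j=\langle w_j,\hat Y\rangle/\|\hat Y\|$ and $\sigma_j=\operatorname{sign}\gamma_j$. Call probe $j$ *eligible* if $1\le|\gamma_j|\le2$.

Select the lexicographically first set $\mathcal A$ of $k$ eligible probes with $\sum_{j\in\mathcal A}\sigma_jg_j=0$. Observe them, and output the sign of $\sum_{j\in\mathcal A}\sigma_j\mathcal X_j$. If there is no such set, guess.

We first average the error over the instance. Given $\hat Y$, the $\gamma_j$ are independent standard normals, so each probe is eligible with probability above $0.27$. With probability $1-o(1)$, at least $200v^2/k$ probes are eligible and $\|\hat Y\|\ge\sqrt k/2$. Given $\hat Y$ and the $w_j$, the vectors $\sigma_jg_j$ are independent and distributed as $g_j$. By Proposition 6, $\mathcal A$ exists with probability $1-o(1)$.

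On these events, with $\bar w=\sum_{j\in\mathcal A}\sigma_jw_j$,
$$\sum_{j\in\mathcal A}\sigma_j\mathcal X_j=\theta\frac{100}k\langle\bar w,\hat Y\rangle+\Big[\theta\frac{100}k\langle\bar w,Y-\hat Y\rangle+\sum_{j\in\mathcal A}\sigma_j\xi_j\Big].$$
The first term has sign $\theta$ and size at least $50\sqrt k$. The selection ignores the components of the $w_j$ orthogonal to $\hat Y$. So given $\hat Y$, the $\gamma_j$ and the $g_j$, the mean of $\|\bar w\|^2$ is at most $(2k)^2+k(k-1)\le5k^2$. The bracket thus has conditional second moment at most $25000+k$.

By Chebyshev's inequality, the averaged error is at most $1/2500+o(1)$ for each $\theta$. By Markov's inequality, with probability at least $0.9$ over the instance, both error probabilities are at most $0.01$.

**A priori designs.** Let $\mathcal B$ be a nonempty set of probes, and let $W_{\mathcal B}$ have rows $w_j$, $j\in\mathcal B$. Put $M_{\mathcal B}=(I+\beta^2G_{\mathcal B}^TG_{\mathcal B})^{-1}$. Revealing $Y$ and all anchors can only increase the divergence between the models, and their joint law does not depend on $\theta$. Given these, the probes have covariance $M_{\mathcal B}^{-1}$ and mean $\pm\frac{100}kW_{\mathcal B}Y$. Any design with probe set $\mathcal B$ therefore has KL divergence at most
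$$2\cdot10^4\,k^{-2}\,U_{\mathcal B},\qquad U_{\mathcal B}=\operatorname{tr}(W_{\mathcal B}^TM_{\mathcal B}W_{\mathcal B}).$$
Since $0\prec M_{\mathcal B}\preceq I$, and the $w_j$ are independent of the $g_j$,
$$\mathbb E_w\,e^{U_{\mathcal B}/4}=\det(I-M_{\mathcal B}/2)^{-k/2}\le e^{k\operatorname{tr}M_{\mathcal B}/2}.$$
So $U_{\mathcal B}>2k\operatorname{tr}M_{\mathcal B}+12|\mathcal B|\log N$ has probability at most $N^{-3|\mathcal B|}$. The information about $\Theta$ is at most the divergence. By a union bound, with probability $1-o(1)$, every design lowers the parameter entropy by at most
$$C\Big(\frac{\operatorname{tr}M_{\mathcal B}}k+\frac{|\mathcal B|\log N}{k^2}\Big),\tag{A.8}$$
where $\mathcal B$ is its set of probes.

For both choices of $v$ below, $\log N=o(k)$, so $\max_j\|w_j\|^2\le2k$ with probability $1-o(1)$. For large $k$ we can thus fix an instance with this property for which the error bound, (A.8) and Proposition 7 all hold.

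**Theorem 4.** Take $v=\lceil\exp(20000\log^4k)\rceil$ and $\beta^2=S/16$. The noise terms give $\Sigma_\theta\succeq I$. Since $\|g_j\|^2\le8$, all variances are at most $S/2+2\le S$. So (2.1) holds.

Let $|\mathcal B|\le k^2$. We bound $\operatorname{tr}M_{\mathcal B}=\sum_i(1+\beta^2\lambda_i)^{-1}$, where the $\lambda_i$ are the eigenvalues of $G_{\mathcal B}^TG_{\mathcal B}$, using Proposition 7(a):

- Eigenvalues at most $1/k$ contribute $O(|\mathcal B|\log^2v/k)$.
- Each of the $O(\log k)$ dyadic ranges between $1/k$ and $1$ contributes $O(|\mathcal B|\log^2v/S)$.
- Eigenvalues above $1$ contribute $O(|\mathcal B|/S)$.

As $S\le k$, the bound (A.8) is $O(|\mathcal B|\log^9k/(Sk))$. This proves part 2.

**Theorem 5.** Take $v=(4k^2)^4$, so that $n=k+N=O(k^{15})$. The policy's error does not depend on $\beta$, and $\operatorname{tr}M_{\mathcal B}\to\dim\ker G_{\mathcal B}$ as $\beta\to\infty$. There are finitely many possible matrices $G_{\mathcal B}$. Before drawing the instance, we can therefore choose $\beta$ such that $\operatorname{tr}M_{\mathcal B}\le\dim\ker G_{\mathcal B}+1/k$ for all of them. By Proposition 7(b), the bound (A.8) is then $O(|\mathcal B|\log k/k^2)$ for $|\mathcal B|\le k^2$, which proves the claim. □
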